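# Mutually avoiding paths and the GUE edge: the threshold $N\sim t^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Luca and Le Doussal conjectured that the free energies of $1,\dots,N$ non-crossing continuum directed polymers of length $t$ are jointly distributed, at large $t$, as the partial sums of the $N$ largest GUE eigenvalues. This is now a theorem for fixed $N$. We determine how fast $N$ may grow: the joint correspondence holds in total variation if and only if $N=o(t^{1/4})$. The obstruction is an effective hard core of length $2\gamma_E$ between consecutive levels, where $\gamma_E$ is Euler's constant. For $N\le t^{1/3-\varepsilon}$ we prove that adding $\gamma_Ek^2$ to the $k$-path free energy restores the correspondence. In this range the threshold for the $N$-path free energy alone is also $t^{1/4}$.

---

***Introduction.* —** The free energy of a continuum directed polymer in $1+1$ dimensions fluctuates at large time like the top eigenvalue of the Gaussian Unitary Ensemble (GUE). De Luca and Le Doussal [1] proposed that each further path, forbidden to cross the others, uncovers one further eigenvalue. They tested this by matching right tails for every number $N$ of paths. Here we ask how much of the spectrum is reproduced at a given time $t$.

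We use the units of [1], with diffusion operator $\partial_x^2$ and potential $\sqrt2$ times white noise. Let $\mathcal Z_N(t,x)$ be the partition function of $N$ non-crossing paths from $0$ to $x$ [2]. It is normalized as in [1]:
$$\mathbb E\,\mathcal Z_N(t,0)=(2\pi)^{-N/2}(2t)^{-N^2/2}\prod_{j=0}^{N-1}j!\,.$$
The curves $H_k(x)=\ln(\mathcal Z_k/\mathcal Z_{k-1})(t,x)$ form the KPZ line ensemble [3,4], at time $2t$ in the convention of those papers. An omitted argument $x$ is zero.

Let $\gamma_1>\gamma_2>\dots$ be the limiting GUE edge eigenvalues. The two conjectures of [1] concern the laws compared in
$$
\begin{aligned}
D_{\rm sum}&=d_{\rm TV}\Big(t^{-1/3}\big(\ln\mathcal Z_N+\tfrac{Nt}{12}\big),\ \gamma_1+\dots+\gamma_N\Big),\\
D_{\rm joint}&=d_{\rm TV}\Big(t^{-1/3}\big(H_k+\tfrac t{12}\big)_{k\le N},\ (\gamma_k)_{k\le N}\Big).
\end{aligned}\tag1
$$
For fixed $N$, convergence in law follows from the convergence of the KPZ line ensemble to the Airy line ensemble [5]. At the other extreme, Dauvergne and Syed [6] showed that the lines of index $k\ge t^{1+\varepsilon}$ lie above the first one. We find that the correspondence ends much earlier. Define the shifted levels
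$$y_k=H_k+\frac t{12}+(2k-1)\gamma_E .\tag2$$

**Theorem.** *Fix $0<\varepsilon<1/3$ and let $t\to\infty$ with $1\le N=N(t)\le t^{1/3-\varepsilon}$.*

*(i) The shifted levels follow the GUE edge:*
$$d_{\rm TV}\big(t^{-1/3}(y_k)_{k\le N},\ (\gamma_k)_{k\le N}\big)\to0 .\tag3$$
*In particular, up to $o(1)$ in total variation, $\ln\mathcal Z_N$ has the law of*
$$-\frac{Nt}{12}+t^{1/3}\sum_{k\le N}\gamma_k-\gamma_EN^2 .\tag4$$

*(ii) Each of $D_{\rm sum}$ and $D_{\rm joint}$ tends to $0$ if and only if $N/t^{1/4}\to0$. Both tend to $1$ if $N/t^{1/4}\to\infty$. For $D_{\rm joint}$ these statements hold with no upper restriction on $N$.*

For $N=1$ the shift by $\gamma_E$ is a known finite-time correction [7]. For general $N$ it agrees with formally expanding at small $m$ the factor $\Gamma(m)^{N^2}$ in the $m$-th moment computed in [1].

Our proof does not use replicas. The lines interact as a quantum Toda chain, which at low density resembles a gas of hard rods [8]. Rigorous energy expansions of this type for dilute gases are in [9]. We turn the law of the $y_k$ into a fermionic state and bound its energy by an exact evolution equation. The bound forces the state to be close to a filled Fermi sea. The supporting estimates are proved in the Supplementary Material (SM).

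***The GUE ensemble.* —** Let $x_1>\dots>x_{\mathcal N}$ be the eigenvalues of a Hermitian matrix $X$ with weight $e^{-\operatorname{Tr}X^2}$. The $\gamma_k$ are the limits in law of $\sqrt2\,\mathcal N^{1/6}(x_k-\sqrt{2\mathcal N})$. They form the determinantal process with the Airy kernel $K_{\rm Ai}$.

The points $t^{1/3}\gamma_k$ are thus the positions of free fermions that fill the negative spectrum of $\mathsf A=-t\partial_y^2+y$ [10]. Put $P=1_{\mathsf A<0}$ and $P^\perp=1-P$. The generalized eigenfunctions $\varphi_E(y)=t^{-1/3}\operatorname{Ai}(t^{-1/3}(y-E))$ satisfy, for $m>0$,
$$\int e^{my}\varphi_E^2\,dy=mR_0e^{mE},\qquad R_0(t,m)=\frac{e^{tm^3/12}}{2\sqrt{\pi tm^3}} .\tag5$$
Hence $R_0=\mathbb E\sum_ke^{mt^{1/3}\gamma_k}$. This is the Laplace transform of the $N=1$ tail function of [1].

***Sums of largest eigenvalues.* —** We first deduce (ii) from (i). SM A shows that, for $\theta>0$,
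$$d_{\rm TV}\big((\gamma_k)_{k\le N},\ (\gamma_k-(2k-1)\theta)_{k\le N}\big)\le C\theta N^{4/3}.\tag6$$
It also shows that $X_N=N^{-2/3}(\sum_{k\le N}\gamma_k-b_N)$ is tight for suitable constants $b_N$.

Take $\theta=\gamma_Et^{-1/3}$. If $N=o(t^{1/4})$, then (3) and (6) give $D_{\rm sum}\le D_{\rm joint}\to0$. In general, (3) gives
$$D_{\rm sum}=d_{\rm TV}\big(X_N,\ X_N-\gamma_EN^{4/3}t^{-1/3}\big)+o(1).$$
By tightness this tends to $1$ when the translation diverges. It cannot tend to $0$ along a subsequence where the translation is bounded below. Indeed, the same would then hold for every fixed multiple of the translation, contradicting tightness. Finally, $D_{\rm joint}$ increases with $N$, which removes the upper restriction. It remains to prove (3).

***Mutually avoiding directed polymers.* —** Write
$$g_k=H_k-H_{k+1},\qquad p_k=e^{-g_k},\qquad p_0=0,\qquad a=2\gamma_E ,$$
so that $y_k-y_{k+1}=g_k-a$. It is known that $\mathbb Ep_k=k/2t$ [6]. For $0<m<1$ set
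$$\mathcal E_k=\mathbb E\Big[e^{my_k}\Big(\frac1{2t}+(1+m)p_{k-1}-(1-m)p_k\Big)\Big].$$
This quantity plays two roles. First, it gives the exact time evolution of each level (SM C):
$$\partial_t\,\mathbb Ee^{my_k}=\frac{m^3}{12}\,\mathbb Ee^{my_k}-\mathcal E_k .\tag7$$
We prove (7) in integrated form, and time derivatives below always mean the version given by its right side. For $k=1$ and integer $m$, a replica form of (7) appears in [11].

Second, $\mathcal E_k$ bounds a kinetic energy. If $\Omega^2$ is the density of $(y_1,\dots,y_n)$ and $k\le n$, then (SM D)
$$\int\big|\partial_k(e^{my_k/2}\Omega)\big|^2+\mathbb E\big[e^{my_k}(p_{k-1}+p_k)\big]\le\frac{\mathcal E_k}m .\tag8$$

The length $a$ comes from the solution $\phi(g)=2K_0(2e^{-g/2})$ of $\phi''=e^{-g}\phi$. This function is positive and convex, and $\phi(g)=g-a+O(ge^{-g})$ as $g\to+\infty$. Differentiating $\int e^{-zg}\phi^2dg=\Gamma(z)^4/\Gamma(2z)$ at $z=1$ gives
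$$\int\xi(g)\,\phi(g)^2\,dg=0,\qquad \xi(g)=e^{-g}(g-a-2).\tag9$$
A small gap has density nearly proportional to $\phi^2$ (SM E). Because of (9), the terms containing the $p_k$ then almost cancel when (7) is summed over $k$.

The precise statement is as follows (SM F). Put
$$\kappa=\frac\varepsilon{16},\qquad n=\lceil t^{1/3+\kappa}\rceil,\qquad R=\sum_{k\le n}\mathbb Ee^{my_k}=R_0(1+\delta).$$
For every large $t$ there is $m\in[t^{-5/9},2t^{-5/9}]$ such that, with derivatives taken at fixed $n$,
$$|\delta|+t|\partial_t\delta|+m|\partial_m\delta|\le t^{-2/3+\kappa}.\tag{10}$$
We fix this $m$. Then $R_0\asymp t^{1/3}$.

***From polymers to fermions.* —** Let $f(g)=(g-a)_+/\phi(g)$. We have $0\le f\le1$ and $1-f^2\le Ce^{-g}$. Moreover,
$$\int|(fv)'|^2\,dg\le\int\big(|v'|^2+e^{-g}v^2\big)\,dg .\tag{11}$$
Indeed, for $v=\phi u$ smooth and compactly supported, the two sides equal $\int(g-a)_+^2u'^2$ and $\int\phi^2u'^2$. The general case follows by density.

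Given $y_1,\dots,y_n$, mark each bond $(k,k+1)$ independently with probability $1-f(g_k)^2$. Delete both ends of every marked bond, and move each survivor to
$$z_k=y_k-\sum_{j<k,\ j\text{ marked}}(a-g_j)_+ .$$
The survivors are strictly ordered, and their displacements depend only on deleted coordinates. With probability at least $1-Cn^2/t\to1$, no bond is marked.

Condition on the marks and the deleted coordinates. The square root of the conditional density of the survivors, extended antisymmetrically and normalized, is a fermion wave function. Averaging over the conditioning gives a mixed fermionic state whose particle positions are the $z_k$. Its one-body density matrix $\mathsf Q$ obeys the Pauli bound $0\le\mathsf Q\le1$.

Let $\chi$ be multiplication by $e^{my/2}$. Put $f_k=f(g_k)$ for $1\le k<n$, and $f_0=f_n=1$. Summing over the marks and using $z_k\le y_k$,
$$\operatorname{Tr}(-\partial^2\chi\mathsf Q\chi)\le\sum_{k\le n}\int\big|\partial_k(f_{k-1}f_k\,e^{my_k/2}\Omega)\big|^2 .$$
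Apply (11) twice in the variable $y_k$, then (8) and (7). This gives
$$\operatorname{Tr}(-\partial^2\chi\mathsf Q\chi)\le\frac1m\sum_{k\le n}\mathcal E_k=\frac1m\Big(\frac R{2t}-R_0\,\partial_t\delta\Big).\tag{12}$$

For the potential energy, note that $ye^{my}\ge-1/m$ and $(ye^{my})'\ge-1$. Deletions therefore cost at most $Cn^2/(mt)$ on average. Displacements cost at most $Cn^3/t$, which is smaller. So
$$\operatorname{Tr}(y\,\chi\mathsf Q\chi)\le\partial_mR+Ct^{2/9+2\kappa}.\tag{13}$$
Since $m\partial_mR_0=(tm^3/4-3/2)R_0$, we obtain from (10), (12) and (13)
$$
\begin{aligned}
\mathcal X&:=\operatorname{Tr}(\mathsf A\chi\mathsf Q\chi)+\frac{R_0}m\\
&\le\frac{R_0}m\Big[\frac{tm^3}4(1+\delta)-\delta-t\partial_t\delta+m\partial_m\delta\Big]+Ct^{2/9+2\kappa}\le Ct^{2/9+2\kappa}.
\end{aligned}\tag{14}
$$

***Comparison with the Fermi sea.* —** The trace in (14) converges absolutely, since $|\mathsf A|\le C_t(1-\partial^2+|y|)$ as forms. We evaluate it in the eigenbasis of $\mathsf A$, as in the Berezin–Li–Yau argument [12]. By (5),
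$$\mathcal X=\int_0^\infty E\,\|\mathsf Q^{1/2}\chi\varphi_E\|^2dE+\int_{-\infty}^0|E|\,\|(1-\mathsf Q)^{1/2}\chi\varphi_E\|^2dE .\tag{15}$$
Thus $\mathcal X$ counts particles above the Fermi level and holes below it. The bound (14) also holds with $P$ in place of $\mathsf Q$. In that case $\mathcal X=R_0tm^2/4$, because $\langle\chi\varphi_E,\mathsf A\chi\varphi_E\rangle=(E+tm^2/4)\|\chi\varphi_E\|^2$.

Let $S=t^{2/9-\varepsilon/2}$, and let $W$ be the indicator of the window $y>-t^{1/3}S$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For $E_0=t^{2/9+3\kappa}\le t^{1/3}$,
$$\|\chi^{-1}W\|\le2,\qquad\|\chi1_{\mathsf A\le E_0}\|\le C,\qquad\|1_{|\mathsf A|\le E_0}W\|_2^2\le CE_0t^{-1/3}\sqrt S=Ct^{-\kappa}.$$
The second bound uses $\chi\le1$ on $y<0$ and the decay of $\operatorname{Ai}$ on $y>0$.

Put $B_-=\chi P\chi^{-1}W$ and $B_+=W-B_-$. Split the spectrum of $\mathsf A$ at $\pm E_0$. The part $|E|>E_0$ is controlled by (15), and the rest by the last display. Hence
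$$\|\mathsf Q^{1/2}B_+\|_2^2+\|(1-\mathsf Q)^{1/2}B_-\|_2^2\le C\mathcal X/E_0+Ct^{-\kappa}\le Ct^{-\kappa}.$$
The same bound for $P$ shows that $B_--PW=P^\perp B_--PB_+$ has squared Hilbert–Schmidt norm at most $Ct^{-\kappa}$. Therefore
$$\|\mathsf Q^{1/2}P^\perp W\|_2^2+\|(1-\mathsf Q)^{1/2}PW\|_2^2\le Ct^{-\kappa}.\tag{16}$$

Let $(e_j)$ be an orthonormal eigenbasis of the trace class operator $WPW$ on the window, with eigenvalues $\lambda_j$. Set $\mu=t^{-\kappa/2}$, and call $j$ *extreme* if $\min(\lambda_j,1-\lambda_j)<\mu$. SM A shows that
$$\sum_{j\text{ extreme}}\min(\lambda_j,1-\lambda_j)\le C\big(\sqrt\mu\,\ln S+S^{-1/2}\big)\to0 .\tag{17}$$
We prescribe occupation numbers as follows.

- For extreme $j$, the mode $e_j$ is full if $\lambda_j>1-\mu$ and empty otherwise.
- For every other $j$, the mode $Pe_j/\sqrt{\lambda_j}$ is full and $P^\perp e_j/\sqrt{1-\lambda_j}$ is empty.

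These modes are orthonormal, and their closed span $\mathcal K$ contains all $L^2$ functions on the window. By (16) and $e_j=Pe_j+P^\perp e_j$, the mean number of wrongly occupied modes is at most $Ct^{-\kappa}/\mu$ plus twice the sum (17). It tends to zero, both in our state and in the Fermi sea.

The prescribed occupations specify a single Slater determinant in the Fock space over $\mathcal K$. The restrictions of both states to $\mathcal K$ give it weight $1-o(1)$, so they are within $o(1)$ of each other in trace norm. Their point processes on the window are then within $o(1)$ in total variation.

With probability tending to one, the window contains order $S^{3/2}\gg N$ of the points $t^{1/3}\gamma_k$, and $z_k=y_k$ for all $k\le n$. This proves (3) and the theorem. ∎

***Conclusion.* —** The joint correspondence of [1] extends, in total variation, to $o(t^{1/4})$ paths and no further. Beyond that point the accumulated hard cores, of total effect $\gamma_EN^2$, compete with and then exceed the fluctuations $t^{1/3}N^{2/3}$. After the shift (2), GUE statistics persist at least up to $N=t^{1/3-\varepsilon}$. We do not claim that this second exponent is optimal. The identity $\sum_{k\le N}\mathbb Ep_k=N(N+1)/4t$ suggests that the shifted statement survives until $N\sim t^{1/2}$, and this remains open.

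---

# Supplementary Material

## A. Three estimates at the GUE edge

**Translations.** We prove (6) at finite $\mathcal N$. The square root $\Psi$ of the ordered eigenvalue density is the Dirichlet ground state of $-\Delta+|x|^2$ in the Weyl chamber. Multiply its equation by $\sum_{i\le k}\partial_i\Psi$ and integrate. Only the wall $x_k=x_{k+1}$ contributes a boundary term. For the density $q_k$ of $x_k-x_{k+1}$ this gives
$$\lim_{r\to0}q_k(r)/r^2=\mathbb E\sum_{i\le k}x_i\le Ck\sqrt{\mathcal N}.$$
The ratio $q_k(r)/r^2$ is decreasing. Indeed, at fixed midpoint $c$ and fixed other eigenvalues, the joint density divided by $r^2$ is proportional to $e^{-r^2/2}\prod_j((c-x_j)^2-r^2/4)_+^2$.

In edge units we get $q_k(r)\le Ckr^2$, and so $\mathbb E(\gamma_k-\gamma_{k+1})^{-2}\le Ck^{2/3}$. By Jensen's inequality, $\mathbb E(\gamma_i-\gamma_j)^{-2}\le Cj^{2/3}(j-i)^{-2}$ for $i<j$.

Let $c_k=\min(2k-1,(4N-2k)_+)$. The Fisher information in the direction $(c_k)$ is
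$$I=2\sum_{i<j}\mathbb E\frac{(c_i-c_j)^2}{(\gamma_i-\gamma_j)^2}+\mathcal N^{-1/3}\sum_kc_k^2 .$$
The first term is at most
$$C\sum_{i\le2N}\sum_{j>i}\frac{\min(j-i,N)^2\,j^{2/3}}{(j-i)^2}\le CN^{8/3}.$$
Translation by $\theta(c_k)$ changes the law by at most $\theta\sqrt I$ in total variation. Letting $\mathcal N\to\infty$ proves (6).

**Tightness.** We use the standard bounds $\operatorname{Ai}(y)^2\le C(1+|y|)^{-1/2}$ and $\operatorname{Ai}'(y)^2\le C(1+|y|)^{1/2}$, with rapid decay for $y>0$. We also use $K_{\rm Ai}(y,y)\asymp\sqrt{|y|}$ for $y\le-1$, and
$$K_{\rm Ai}(y,y')=\frac{\operatorname{Ai}(y)\operatorname{Ai}'(y')-\operatorname{Ai}'(y)\operatorname{Ai}(y')}{y-y'}.\tag{S1}$$

Choose $s\asymp N^{2/3}$ so that the number $\mathcal M$ of points above $-s$ has mean $N$. For $F(y)=(y+s)_+$,
$$\operatorname{Var}\sum_kF(\gamma_k)=\tfrac12\iint(F(y)-F(y'))^2K_{\rm Ai}(y,y')^2\,dy\,dy'\le Cs^2 .$$
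To see this, use (S1) and split the integral according to whether both variables exceed $-2s$.

The variance of a counting variable is at most its mean. So, in probability, $\mathcal M-N=O(N^{1/2})$ and $\gamma_N+s=O(N^{1/6})$. Tightness, with $b_N=-Ns$, follows from
$$0\le\sum_kF(\gamma_k)-\sum_{k\le N}(\gamma_k+s)\le|\mathcal M-N|\,|\gamma_N+s| .$$

**Extreme modes.** In Airy units, $T=WP(1-W)$ has kernel (S1) on $y>-S>y'$. Its singular values are $\sqrt{\lambda_j(1-\lambda_j)}$. Write $T=T_1+T_2$, where $T_2$ is the part with $y<-S+1/S$. Then $\|T_2\|_2^2\le CS^{-1/2}$.

In $T_1$ insert $(y-y')^{-1}=\int_0^\infty e^{-r(y+S)}e^{r(y'+S)}dr$. The integrand has rank two. By the Airy bounds, its trace norm is at most $CS^{1/4}r^{-3/4}$ for $r\le1/S$, and at most $Ce^{-r/S}/r$ for $r\ge1/S$. Thus $\|T_1\|_1\le C\ln S$.

Let $T'$ be $T$ followed by the projection on the extreme $e_j$. Then
$$\|T'\|_2^2=\operatorname{Tr}T'^*T\le\sqrt\mu\,\|T_1\|_1+\|T'\|_2\|T_2\|_2 ,$$
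which gives (17).

## B. Properties of the line ensemble

**Gibbs property** [3,4]. Condition on everything outside finitely many lines on a bounded interval. These lines are then standard Brownian bridges, reweighted by $\exp(-\sum_k\int p_k(x)dx)$ with the sum over the gaps involved. The process $(H_k(x)+x^2/4t)_k$ is stationary. It is symmetric under $x\to-x$, by reflection of the noise.

**Semi-discrete approximation.** Let $Z^M_k(\tau)$ be the $k$-path O'Connell–Yor partition function with $M$ rows. Put $X_k^M=\ln(Z_k^M/Z_{k-1}^M)$ and $\bar Z=Z/\mathbb EZ$. The volume of the space of paths gives
$$\frac{\mathbb EZ_k^M}{\mathbb EZ_{k-1}^M}=e^{\tau/2}\,\tau^{M-2k+1}\frac{(k-1)!}{(M-k)!}.\tag{S2}$$
By [4, Theorem 1.2 and Corollary 1.6], $\bar Z_k^M(\sqrt{2tM}+x)$ converges to the strictly positive variable $\mathcal Z_k(t,x)/\mathbb E\mathcal Z_k(t,x)$. The convergence holds in finite-dimensional laws in $(k,x)$ and for all positive moments.

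For every real $q$ and fixed $k$ and $C$,
$$\sup_M\ \sup_{\tau\le C\sqrt M}\mathbb E\bar Z_k^M(\tau)^q<\infty,\qquad\mathbb E\bar Z_k^M(\tau)^q\le e^{C_{k,q}\tau}\quad(\tau>0).\tag{S3}$$
The second bound is Jensen's inequality. For the first, Brownian scaling turns $\tau$ into the variance of the noise. So $\bar Z$ increases with $\tau$ in convex order, and we may take $\tau=C\sqrt M$. Positive moments are then bounded by [4].

For negative moments, note that $\ln\bar Z$ is a convex function of the noise. By Ehrhard's inequality, the Gaussian quantile of $\mathbb P(\ln\bar Z\le u)$ is concave in $u$. Tightness then gives a uniform Gaussian lower tail, as in [13]. This proves (S3). In particular, all $e^{\pm H_k(x)}$ have moments of every order.

We also use O'Connell's description of $X^M$ [14, Section 2 and Theorem 3.1]. Put
$$\mathsf T=\Delta-2\sum_ie^{x_{i+1}-x_i},\qquad\Lambda(x,y)=\exp\Big(-\sum_{i<M}(e^{y_i-x_i}+e^{x_{i+1}-y_i})\Big),$$
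and define $\psi_1=1$, $\psi_M(x)=\int\Lambda(x,y)\psi_{M-1}(y)dy$. Then:

- $\mathsf T_x\Lambda=\mathsf T_y\Lambda$ and $\mathsf T\psi_M=0$.
- $X=X^M$ is a diffusion with generator $\frac12\psi_M^{-1}\mathsf T\psi_M$. It is a limit of such diffusions started from points [14, Section 8].
- If $Y$ has conditional density $\Lambda(X,y)\psi_{M-1}(y)/\psi_M(X)$ given $X=X^M(\tau)$, then $Y$ has the law of $X^{M-1}(\tau)$.

**Convexity.** Started from a point, this diffusion has density proportional to $\psi_M(X(\tau))\exp(-\sum_i\int_0^\tau e^{X_{i+1}-X_i})$ relative to Wiener measure. The density is log-concave and log-supermodular. Both properties survive taking marginals [15]. They also survive our weak limits, since log-concave densities then converge pointwise.

Hence the finite-dimensional densities of $H$ are log-concave and log-supermodular. Wu [16] used log-concavity to prove that, uniformly in $k,t,h$,
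$$\mathbb P\Big(\sup_{|x|\le h}\big|H_k(x)+\tfrac{x^2}{4t}-H_k(0)\big|>u\sqrt h\Big)\le Ce^{-cu^2}.\tag{S4}$$

**Integration by parts.** For $h>0$ put
$$\eta(x)=(1-|x|/h)_+,\qquad\Pi_i=\int\eta\,p_i\,dx,\qquad\mathcal D_i=\frac{2H_i(0)-H_i(h)-H_i(-h)}h .$$
Let $\nabla_i$ differentiate along the addition of $\eta$ to $H_i$. The Gibbs property and the Cameron–Martin formula give, as in [6],
$$\mathbb E\,\nabla_i\Xi=\mathbb E\big[\Xi\,(\mathcal D_i+\Pi_{i-1}-\Pi_i)\big].\tag{S5}$$
By the moment bounds, this holds for smooth local functionals $\Xi$ which, with their derivatives, grow at most exponentially.

Sum (S5) over $i\le k$. The choice $\Xi=1$ recovers $\mathbb Ep_k=k/2t$. The choice $\Xi=\Pi_k^q$ with $h=1$ gives $\mathbb E\Pi_k^{q+1}\le\mathbb E[\Pi_k^q(q+\sum_{i\le k}|\mathcal D_i|)]$. With (S4), this yields
$$\|p_k\|_{L^q}\le C_qk\qquad(t\ge1).\tag{S6}$$

**The top line.** We use the exact formula [17]
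$$\mathbb E\exp(-ve^{H_1+t/12})=\mathbb E\prod_k(1+ve^{t^{1/3}\gamma_k})^{-1}.$$
One minus the product lies between the first term and the full sum of $ve^{t^{1/3}\gamma_k}/(1+ve^{t^{1/3}\gamma_k})$. Integrating against $v^{-m-1}dv$, for $0<m<1$, gives
$$R_0(t,m)-R_0(t,m/2)^2\le\frac{\mathbb Ee^{my_1}}{e^{m\gamma_E}\Gamma(1+m)}\le R_0(t,m).\tag{S7}$$
For the lower bound we used $\sum_{k\ge2}e^{u\gamma_k}\le\sum_{i<j}e^{u(\gamma_i+\gamma_j)/2}$, and bounded the two-point function by the product of the one-point functions.

## C. The evolution equation

Fix $k$ and $0<m<1$, and let $\Theta\to\infty$. With $(X,Y)$ as above, define
$$\nu_M[F]=\int_0^\infty e^{-(m\Theta+m^2/2)\tau}\,\mathbb E\big[e^{mX_k}F\big]\,d\tau,$$
$$U=e^{Y_k-X_k},\qquad p=e^{X_{k+1}-X_k},\qquad\tilde p=e^{Y_k-Y_{k-1}},\qquad c=\frac{\Gamma(\Theta+m)}{\Gamma(\Theta)},$$
with $\tilde p=0$ if $k=1$. Note that $\nu_M[U^mF(Y)]=\nu_{M-1}[F]$.

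**Scaling limit.** Take $M=\lceil2t\Theta^2\rceil$ and $\Theta'=\Theta+(m-1)/2$. By (S2), the deterministic weight of $\tau$ in $\nu_M$ is proportional to $\tau^{m(M-2k+1)}e^{-m\Theta'\tau}$. This gamma density concentrates on $\tau=\sqrt{2tM}+O(1)$. Also
$$\ln c=m\ln\Theta'+\frac{m-m^3}{24\Theta^2}+O(\Theta^{-3}).$$
Stirling's formula, stationarity in $x$ and (S3) give
$$c^M\nu_M[1]\to\sqrt{4\pi t/m}\;e^{(m-m^3)t/12}\,\mathbb Ee^{mH_k}.\tag{S8}$$
Inserting $p$ or $\tilde p\,U^m/c$ on the left inserts $p_k$ or $p_{k-1}$ on the right.

By (S2), (S3) and Hölder's inequality, all positive moments of $p$, $\tilde p$ and $(U/\Theta)^{\pm1}$ under $c^M\nu_M$ are bounded, locally uniformly in $t>0$. For $\tau>C\sqrt M$, the gamma weight dominates the factor $e^{C_{k,q}\tau}$ in (S3).

**An exact identity.** For smooth $F(x,y)$, the relations in SM B give
$$\mathsf T_x\int F\Lambda\,\psi_{M-1}\,dy=\int(\mathsf T_x-\mathsf T_y)(F\Lambda)\,\psi_{M-1}\,dy .$$
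By Dynkin's formula, for the functions $F$ used below,
$$\partial_\tau\mathbb EF=\mathbb E\big[\tfrac12(\Delta_x-\Delta_y)F+\nabla_xF\cdot\nabla_x\ln\Lambda-\nabla_yF\cdot\nabla_y\ln\Lambda\big].$$
Take $F=e^{mx_k}\varphi(U)$, where $\varphi,\varphi',\varphi''$ are bounded by powers of $U+1/U$, and integrate in $\tau$. The bounds (S3) justify these steps and remove the boundary terms. The result is
$$m\,\nu_M\big[U\varphi'+(\Theta-U)\varphi\big]=\nu_M\big[(\tilde p-p)\varphi'-m\tilde p\,\varphi/U\big].\tag{S9}$$
The operator on the left is Stein's operator for the gamma law. The choice $\varphi=\Theta-U$ gives $\nu_M[(U-\Theta)^2]\le\nu_M[U+p/m]$. Thus $U/\Theta\to1$ in $c^M\nu_M$-measure.

Next choose
$$\varphi(U)=\frac1{\Gamma(1-m)}\int_0^\infty e^{-vU}(1+v)^{\Theta-1}\int_v^\infty\frac{dr}{r^{1+m}(1+r)^\Theta}\,dv .$$
Integration by parts in $v$ gives $m(U\varphi'+(\Theta-U)\varphi)=c-U^m$. Also $|\varphi^{(j)}|\le C_jU^{m-1-j}$, uniformly in $\Theta$. When $U/\Theta\to1$, rescaling $v$ and $r$ by $1/\Theta$ gives
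$$\Theta^{1-m}\varphi\to1,\qquad\Theta^{2-m}\varphi'\to-\tfrac{1-m}2 .$$
Therefore (S9) becomes
$$c^M\nu_M[1]-c^{M-1}\nu_{M-1}[1]=\frac1{2\Theta^2}\Big(c^M\nu_M\big[(1-m)p-(1+m)\tilde p\big]+o(1)\Big).$$
The bracket is bounded locally uniformly in $t$. Sum over $2t_1\Theta^2<M\le2t_2\Theta^2$, and use (S8) and dominated convergence. This is (7) in integrated form.

## D. The kinetic energy

Let $\mathcal F$ be generated by $y_1,\dots,y_n$. Put $w=e^{mH_k}$ and
$$\Delta^\pm=H_k(\pm h)+\frac{h^2}{4t}-H_k(0),\qquad\Phi(x)=\frac1{2t}+p_{k-1}(x)-p_k(x).$$
Then (S5) reads
$$\mathbb E\nabla_k\Xi=\mathbb E\Big[\Xi\Big(\int\eta\Phi-\frac{\Delta^++\Delta^-}h\Big)\Big].\tag{S10}$$
Taking $\Xi$ to be $\mathcal F$-measurable shows that $\partial_k\Omega=\beta\Omega$ weakly, with $\beta$ in every $L^q$. By reflection symmetry, $\mathbb E[\Delta^\pm/h\mid\mathcal F]=\beta+O(h)$ in $L^q$ as $h\to0$.

Apply (S10) to $\Xi=w$ and to $\Xi=we^{m\Delta^+/2}$. Stationarity and reflection give $\mathbb E[we^{m\Delta^+/2}\Delta^+]=0$. We obtain
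$$
\begin{aligned}
\mathbb E\big[w(\Delta^-/h+m/2)\big]&=\tfrac h2\,\mathbb E[w\Phi(0)]+o(h),\\
\mathbb E\big[we^{m\Delta^+/2}(\Delta^-/h+m/2)\big]&=h\,\mathbb E[w\Phi(0)]+o(h).
\end{aligned}
$$
Hence $\mathbb E[w(\beta+m/2)]=0$, and
$$\mathbb E\Big[w\,\frac{e^{m\Delta^+/2}-1}h\Big(\frac{\Delta^-}h+\frac m2\Big)\Big]\to\frac12\,\mathbb E[w\Phi(0)].\tag{S11}$$

By log-supermodularity, increasing functions of $\Delta^+$ and $\Delta^-$ are positively correlated given $\mathcal F$. So we get a lower bound in (S11) by replacing each of the last two factors by its conditional mean.

The second mean tends to $\beta+m/2$ in every $L^q$. The first tends weakly in $L^2$ to $m\beta/2+m^2/8$. Here we use that $\Delta^+/\sqrt h$ is asymptotically a standard Gaussian independent of $\mathcal F$, by local absolute continuity with respect to a Brownian bridge. Uniform integrability comes from (S4).

Using $\mathbb E[w(\beta+m/2)]=0$, we conclude that $m\,\mathbb E[w(\beta+m/2)^2]\le\mathbb E[w\Phi(0)]$. This is (8).

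## E. Collisions of neighbouring lines

**The two-body kernel.** Let $G_h(g,g')$ be the kernel of $\exp h(\partial_g^2-e^{-g})$. For $L$ large and $h\ge L^6$, we claim
$$\big|\partial_g\ln G_h(g,g')-\sigma(g)\big|\le\frac{CL^2(1+g_+)}h\qquad\Big(g\le\frac{\sqrt h}{L^2},\ \ g'\le L\sqrt h\Big).\tag{S12}$$
Here $\sigma=\phi'/\phi$. It satisfies $\sigma'=e^{-g}-\sigma^2$, with $\sigma\asymp e^{-g/2}$ for $g\le0$ and $\sigma\asymp1/(1+g)$ for $g\ge0$.

The Kontorovich–Lebedev expansion is
$$G_h\propto\int\phi_\omega(g)\phi_\omega(g')\,e^{-h\omega^2}\omega\sinh(2\pi\omega)\,d\omega,\qquad\phi_\omega(g)=\int_0^\infty\cos(\omega y)\,e^{-2e^{-g/2}\cosh(y/2)}dy .$$
Put $\zeta_g(y)=e^{-g/2}(\cosh(y/2)-1)$. Let $V$ have density proportional to $e^{-2\zeta_g}$ on $\mathbb R$, and let $V'\ge0$ satisfy $\mathbb P(V'>y)=e^{-2\zeta_{g'}(y)}$. Then $\phi_\omega(g)=\phi(g)\,\mathbb E\cos\omega V$ and $\omega\phi_\omega(g')\propto\mathbb E\sin\omega V'$. The Gaussian integral in $\omega$ gives $G_h=c(g',h)\,\phi(g)\,\mathbb Ev(V)$, where
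$$v(y)=\mathbb E\big[F(V'+y)+F(V'-y)\big],\qquad F(y)=\frac h\pi e^{-y^2/4h}\sin\frac{\pi y}h .$$

The function $F$ is odd, and $|F^{(j)}(y)|\le C_jh^{(1-j)/2}(1+|y|/\sqrt h)^{j+1}e^{-y^2/4h}$. For $0\le y'\le2L\sqrt h$ this implies
$$|F''(y'+y)+F''(y'-y)|\le CL^2h^{-1}e^{L|y|/\sqrt h}F(y').$$
For $y'\le\sqrt h$ one uses oddness and the bound on $F'''$.

This range of $V'$ contributes at least $ce^{-L^2}\min(1,e^{g'/4})$ to $v(0)$. Its complement has probability at most $\exp(-\frac12e^{L\sqrt h-g'/2})$, which is less than $h^{-2}$ times that amount. Hence
$$|v(y)/v(0)-1|\le CL^2h^{-1}y^2e^{L|y|/\sqrt h}.$$

The density of $V$ is comparable to a constant on $|y|\le g_+$ and decays doubly exponentially beyond. With $\zeta=\zeta_g(V)$,
$$\mathbb E\zeta\le\frac C{1+g_+},\qquad\mathbb E\big[V^2e^{L|V|/\sqrt h}\big]\le C(1+g_+)^2,\qquad\mathbb E\big[\zeta V^2e^{L|V|/\sqrt h}\big]\le C(1+g_+).$$
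Thus $\mathbb Ev(V)\ge v(0)/2$. Since $\partial_g\mathbb Ev(V)=\operatorname{Cov}(v(V),\zeta)$, we obtain (S12).

**Setting.** In the rest of this section the ensemble is taken at time $s$, where
$$m\in[t^{-5/9},2t^{-5/9}],\qquad t\le s\le T:=40m^{-3}\ln t,\qquad k\le n\le t^{2/5}.$$
Put $L=\ln t$, $\rho=(k/s)^{1/3}$ and $w=e^{m(y_k+y_{k+1})/2}$. Then $\rho\le t^{-1/5}$ and $m\le CL\rho$.

Write $A\prec B$ if, for all $\alpha,D>0$, one has $A\le t^\alpha B+t^{-D}$ for large $t$, uniformly in $m,s,k$. Our aim is
$$\big|\mathbb E[w\,\xi(g_k)]\big|\prec\rho^5\,\mathbb Ew .\tag{S13}$$

Call an event *negligible* if its probability is $O(t^{-D})$ for every $D$. Off such an event, $g_i\ge-L^2$ for all $i\le2n$, by Markov's inequality. For any given $h\le\rho^{-2}$, by (S4), these lines also stay within $L\sqrt h/4$ of their values at $0$ throughout $[-h,h]$.

For $i\le 2n$, each moment of $p_i$ and of $e^{my_i}$ is bounded by a power of $t$. For $p_i$ this is (S6). For $e^{my_i}=e^{my_1}\prod_{j<i}(e^ap_j)^m$ it follows from (S7), Hölder's inequality and $mn\to0$. We may therefore discard negligible events in all expectations below. Throughout, $\alpha>0$ is fixed and small.

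**Large gaps are frequent.** Let $q$ be the density of $J\ge2$ consecutive gaps, starting at an index at most $k+2$. Formula (S5) with $h=\rho^{-2}$ gives $\|\nabla q\|_{L^1}\le C_J\rho$.

Log-concavity gives $\int q^b\ge b^{-J}(\sup q)^{b-1}$ for $b>1$. Take $b=J/(J-1)$ and use the Sobolev inequality to get $\sup q\le C_J\rho^J$. So all $J$ gaps lie in $[-L^2,t^{-\alpha}/\rho]$ with probability at most $C_Jt^{-\alpha J}$. Consequently:

> (∗) For each $D$ there is $J$ such that, with probability at least $1-t^{-D}$, every run of $J$ gaps starting at an index at most $k+2$ contains a gap larger than $t^{-\alpha}/\rho$.

**Repulsion.** Write $\sigma_i=\sigma(g_i)$, and let $j=k\pm1$ with $j\ge1$. We show that
$$\mathbb E\big[w\,\sigma_k^b\sigma_j^{b'}\big]\prec\rho^{b+b'}\,\mathbb Ew\qquad(0\le b,b'<3).\tag{S14}$$
Let $\Xi=w\sigma_k^b\sigma_j^{b'}$ and $l\in\{k,j\}$. Put $\ell=t^{-\alpha}/\rho$ and $h=\ell^2/L^4$. Take a smooth step $\vartheta$, equal to $0$ below $1/2$ and to $1$ above $1$, and set
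$$\pi_i=\vartheta(g_i/\ell)\prod_{k+2\le i'<i}\big(1-\vartheta(g_{i'}/\ell)\big),\qquad k+2\le i<k+2+J .$$
By (∗), these weights sum to one outside an event of probability $t^{-D}$.

Apply (S5) to $\Xi\pi_i$, lowering the lines $l+1,\dots,i$ together. This opens gap $l$, closes gap $i$, and changes no other gap. On the support of $\pi_i$ we have $\Pi_i\le he^{-\ell/4}$ off a negligible event. The derivatives of $\pi_i$ and $\ln w$ are $O(1/\ell)$ and $O(m)$, and the terms $\mathcal D$ total $O(JL/\sqrt h)$. Summing over $i$,
$$\mathbb E\Big[\Xi\Big(\frac{\sigma'}\sigma(g_l)+\Pi_l\Big)\Big]\prec t^\alpha\rho\,\mathbb E\Xi .\tag{S15}$$

To bound $\Pi_l$ from below, condition on $H_l+H_{l+1}$, on all other lines, and on $g_l$ outside $(0,h)$. Then $g_l$ is a bridge for the kernel $G$, from $g=g_l(0)$ to $g'=g_l(h)$. The neighbouring lines reweight it by a decreasing functional. By the FKG inequality, the conditional mean of $\int_0^h\eta\,p_l$ is at least its value without this reweighting. That value is
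$$\partial_g\ln G_h(g,g')+\frac{g-g'}{2h}.$$
By (S12), off a negligible event, the conditional mean is at least $\sigma(g)-CL^2/\sqrt h$. For $g>\sqrt h/L^2$ this lower bound holds trivially. The same argument applies on $(-h,0)$.

So $\Pi_l$ may be replaced by $2\sigma_l$ in (S15). Since $\sigma'/\sigma\ge-\sigma$ and $\alpha$ is arbitrary, $\mathbb E[\sigma_l\Xi]\prec\rho\,\mathbb E\Xi$ whenever the exponent of $\sigma_l$ in $\Xi$ is less than $2$. Start from exponent $0$, use Hölder's inequality to cover $[0,1]$, and iterate. Doing this for both values of $l$ proves (S14).

**The pair law.** Let $\Sigma=(H_k+H_{k+1})/2$ and $d=\min(H_{k-1}-\Sigma,\ \Sigma-H_{k+2})$, with $H_0=g_0=+\infty$. Thus $d=g_k/2+\min(g_{k-1},g_{k+1})$.

Suppose first that $d(0)<t^\alpha$. Off a negligible event, a neighbouring gap $g_j$ is then at most $2t^\alpha$. Hence $|\xi(g_k)|\le Ct^{3\alpha}\sigma_k^{5/2}\sigma_j^{5/2}$, and (S14) bounds this contribution.

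Otherwise, let $\ell$ be the largest power of two not exceeding $\min(d(0),1/\rho)$. It takes $O(L)$ values, which we treat separately with $h=\ell^2/L^4$. Let $\mathcal A_\ell$ be the event that $\ell$ has the given value, that $d\ge\ell/2$ on $[-h,h]$, and that $g_k(\pm h)\le L\sqrt h$. If $\ell$ has this value but $\mathcal A_\ell$ fails, then $g_k(0)\ge\ell/2L$ off a negligible event. In that case $\xi(g_k)$ is smaller than any power of $t$.

Condition on $\Sigma$, on all other lines, and on $g_k$ outside $(-h,h)$. This determines $w$ and $\mathcal A_\ell$. The conditional law of $g_k$ is the bridge law $\mathbb B$ for the kernel $G$, with a weight between $\exp(-2\int e^{g_k/2-d})$ and $1$.

On $\mathcal A_\ell$ this weight is $1-O(he^{-\ell/4})$ unless $\sup g_k>\ell/2$. The latter event has $\mathbb B$-probability at most $Ce^{-cL^4}$. To see this, raise both endpoints to $L\sqrt h$ by monotonicity, and compare with a free bridge.

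By (S12), the $\mathbb B$-density of $g_k(0)$ on $g\le\sqrt h/L^2$ is
$$c_*\,\phi(g)^2\exp\big(O(L^2(1+g^2)/h)\big).$$
Normalization forces $c_*\le CL^6h^{-3/2}$. The cancellation (9) now gives $|\mathbb B[\xi]|\le CL^8h^{-5/2}$. Also $\mathbb B[\xi^2]\le C$, so the weight changes the mean of $\xi$ by less than any power of $t$. We conclude that
$$\big|\mathbb E[w\,\xi(g_k);\mathcal A_\ell]\big|\prec\ell^{-5}\,\mathbb E[w;\mathcal A_\ell].$$

If $2\ell>1/\rho$, then $\ell^{-5}\le C\rho^5$. Otherwise $d(0)<2\ell$. On $\mathcal A_\ell$, off a negligible event, we then have $g_k\le\ell$ and $g_j\le3\ell$ for some $j=k\pm1$. So $\ell^{-5}\le C\sigma_k^{5/2}\sigma_j^{5/2}$, and (S14) applies again. Summing over $\ell$ proves (S13).

## F. Summation over the lines

We prove (10), keeping $n$ fixed while the time $s$ varies. Put
$$r_k=\frac{\mathbb Ee^{my_k}}{R_0},\qquad j_k^+=(1-m)\frac{\mathbb E[e^{my_k}p_k]}{R_0},\qquad j_k^-=(1+m)\frac{\mathbb E[e^{my_{k+1}}p_k]}{R_0}.$$
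Note that $R_0$ is bounded below by an absolute constant. Equation (7) becomes $\partial_sr_k=j_k^+-j_{k-1}^-$, so
$$\partial_s\delta=\sum_{k<n}(j_k^+-j_k^-)+j_n^+ .\tag{S16}$$

**The value at time $T$.** For $s\ge T$, (S7) gives $r_1=e^{m\gamma_E}\Gamma(1+m)+O(e^{-sm^3/16})$. Hence $\int_s^\infty j_1^+\le Ce^{-sm^3/16}$.

Since $e^{my_2}=e^{my_1}(e^ap_1)^m$, Hölder's inequality with (S6) and (S7) gives
$$r_2\le C(j_1^+)^m,\qquad j_1^-\le C(j_1^+)^{1-m}\Big(\frac{\mathbb E[e^{my_1}p_1^2]}{R_0}\Big)^m\le C(j_1^+)^{1-m}e^{sm^4}.$$
The first bound shows that $\liminf_{s\to\infty}r_2=0$. Integrate the second over intervals of length $m^{-3}$, using Hölder's inequality on each. Since $\partial_sr_2\ge-j_1^-$,
$$r_2(T)\le\int_T^\infty j_1^-\,ds\le Ce^{-Tm^3/20}=Ct^{-2}.$$
Off a negligible event, $my_k\le my_2+1$ for $2\le k\le n$. Also $e^{m\gamma_E}\Gamma(1+m)=1+O(m^2)$. Therefore $\delta(T)=O(1/t)$.

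**From $T$ back to $t$.** For $t\le s\le T$, with $u=m(g_k-a)/2$,
$$R_0(j_k^+-j_k^-)=2\,\mathbb E\big[wp_k(\sinh u-m\cosh u)\big]=m\,\mathbb E[w\,\xi(g_k)]+O\big(m^3\,\mathbb E[w\sigma_k^b]\big)$$
for any $b\in[5/2,3)$. Use (S13), (S14) with $b$ close to $3$, and $m\le CL\rho$. This gives
$$|j_k^+-j_k^-|\prec m\,(k/s)^{5/3}(r_k+r_{k+1}).$$

If $k\ge t^{3\alpha}(sm^3)^{-1/2}$, then (∗) and $g_i\ge-L^2$ give
$$m(y_1-y_k)\ge c\,mk\,t^{-\alpha}/\rho\ge ct^\alpha$$
outside an event of probability $O(t^{-D})$. These indices contribute less than any power of $t$ to (S16). They include $k=n$ once $3\alpha<\kappa$.

For all other indices, $(k/s)^{1/3}\le t^\alpha(ms)^{-1/2}$. Thus
$$|\partial_s\delta|\prec m\,(ms)^{-5/2}(1+\delta).$$
Since $(mt)^{-3/2}\le t^{-2/3}$, Gronwall's inequality from $T$ down to $t$ gives $|\delta|+t|\partial_t\delta|\prec t^{-2/3}$ at time $t$. This is uniform in $m\in[t^{-5/9},2t^{-5/9}]$. By the mean value theorem, some $m$ in this interval also has $m|\partial_m\delta|\prec t^{-2/3}$. This proves (10). ∎
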